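\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Relax}{Relax}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}

\title{The Exact Limit of Provable Convergence\\ in Federated Trilevel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trilevel learning nests three optimization problems, and its convergence theory has two gaps: 1) guarantees for the trilevel problem itself need special structure, such as unique lower-level solutions; 2) guarantees for general objectives concern stationary points of a surrogate. This paper determines when these gaps can be closed. Bilevel learning has a convergent method for every bounded Lipschitz loss. We prove that trilevel learning has none, already for least-absolute-deviation regression with three scalar coefficients. The optimal value is not a Borel function of the data distribution, so unlimited samples, exact gradients and nested limits do not help. Two workers fail even if each can compute trilevel values exactly. With $k$ levels, the value is complete for level $k-2$ of the projective hierarchy. We then give an asynchronous federated method that relaxes every level at several scales. It converges to the true feasible set and value at a polynomial rate whenever the objectives are tame, without convexity or uniqueness. The two results meet at an exact threshold. Losses whose $n$-th derivatives are bounded by $C^{n+1}M_n$ all admit convergent trilevel learning if and only if $\sum_n M_n/M_{n+1}=\infty$.
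\end{abstract}

\section{Introduction}

Trilevel optimization (TLO) models learning tasks in which three decisions are taken in order. Examples are hyperparameter tuning against data poisoning \citep{sato} and tuning a pretraining stage that is followed by finetuning \citep{raghu}. With each variable in a box, the problem is
\begin{equation}\label{eq:tlo}
\begin{array}{l}
\min\ f_1(x_1,x_2,x_3)\quad \text{s.t.}\\[1mm]
\qquad (x_2,x_3)\in\argmin\limits_{x_2',x_3'}\ f_2(x_1,x_2',x_3')\quad\text{s.t.}\\
\qquad\qquad x_3'\in\argmin\limits_{x_3''}\ f_3(x_1,x_2',x_3'').
\end{array}
\end{equation}
Ties are resolved in favor of the higher levels, which is the usual optimistic convention. In learning, each $f_i$ is an expected loss. In federated learning, the data behind it are spread over several workers.

The most basic guarantee for a learning method is that it approaches the optimal value as data and computation grow. Existing results give less, in one of two ways. 1) \citet{sato} and \citet{gkv} analyze Eq.~\eqref{eq:tlo} itself, but assume unique solutions or strong convexity at the lower levels. 2) \citet{jiao} allow non-convex objectives and asynchronous workers. They relax the third level and then the second, replace each relaxed constraint by cutting planes, and prove an $\mathcal O(1/\epsilon^2)$ iteration bound. That bound is for a stationary point of the Lagrangian of the resulting surrogate. It leaves open whether some refinement of this scheme, or any other method, converges to the trilevel problem itself.

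This paper answers that question. For two levels a single relaxation always suffices. For three levels the answer depends on the loss, and the deciding property is quasianalyticity. Convexity and infinite differentiability are not enough, even together.

The contributions are the following.

\textbf{1.} No method converges for trilevel learning in general (Theorem~\ref{thm:no}). The hard instances are regression problems with one scalar per level and jointly convex objectives. The failure persists for two workers who can each compute trilevel values exactly. With a fixed non-convex first objective, it extends to finding a local minimizer. Each further level is strictly harder, so $k\ge3$ levels have no convergent reformulation with $k-1$ levels (Theorem~\ref{thm:hier}). These results use no complexity conjecture.

\textbf{2.} A multi-scale relaxation gives an asynchronous federated method that converges at a polynomial rate for any number of levels (Theorem~\ref{thm:rate}). It covers analytic losses under arbitrary distributions and ReLU networks on finite data sets. To our knowledge, it is the first method that recovers the feasible set and value of Eq.~\eqref{eq:tlo} from inexact data without convexity, uniqueness or a constraint qualification. It works on a grid, so its cost is exponential in the dimension.

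\textbf{3.} On the scale of smoothness classes defined by derivative bounds, these two cases are the only ones (Theorem~\ref{thm:dich}). Either one algorithm has a polynomial rate on every instance, or some convex loss in the class has no convergent method.

\section{Related Work}

\subsection{Trilevel Optimization}
\citet{sato} unroll the lower levels and prove convergence of the values when the lower solutions are unique and the unrolled iterates converge uniformly. \citet{shafiei} treat convex hierarchies with monotone operators. \citet{gkv} analyze a stochastic gradient method under strong convexity. The federated approach of \citet{jiao} has been extended to constrained and to poly-level problems \citep{jiao26a,jiao26b}.

On the hardness side, multilevel linear programs climb the polynomial hierarchy \citep{jeroslow,blair,sugishita}. We borrow from this work the idea of spending one level on each quantifier. Those results concern the running time of problems that can be solved exactly. The closest work to ours is by \citet{bolte}. They show that smooth bilevel programs encode lower semicontinuous minimization, and remark that minimization can destroy Borel measurability. For continuous objectives on boxes, however, the bilevel value is still the limit of a simple relaxation. We show that this stops at three levels.

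\subsection{Relaxation and Its Limits}
Convergence of the relaxed value-function constraint is standard for two levels \citep[see, e.g.,][]{lin}. Our use of many separated scales follows \citet{gv}. They take a union of compact approximations to preserve the homotopy groups of a definable set. We take intersections in order to compute through nested minimizations from noisy data. The link between quasianalytic classes and o-minimality is due to \citet{rsw}.

Topological obstructions to consistent inference appear in \citet{dembo}, and \citet{hansen} classifies computational problems by the number of nested limits they need. In those terms, no finite or countable tower of limits solves TLO. Our two-worker argument adapts the proof that a universal analytic set is not generated by measurable rectangles \citep{rao,mansfield}.

\section{Asynchronous Federated Trilevel Learning}

We allow $k\ge2$ levels. Write $w=(x_1,\dots,x_k)\in W=[0,1]^d$, where $x_i$ has $d_i$ coordinates, and let $w_{<i}=(x_1,\dots,x_{i-1})$. Distances are in the maximum norm. Worker $j\in\{1,\dots,N\}$ holds a distribution $P_{i,j}$ for each level $i$, and
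\[
f_i(w)=\frac1N\sum_{j=1}^N\mathbb E_{\xi\sim P_{i,j}}\,\ell(w;\xi).
\]
The tuple $P=(P_{i,j})$ is an \emph{instance}. Levels with different losses are covered by including the level in $\xi$. The following assumption holds throughout.

\begin{assumption}[Boundedness]
The data space $\Xi$ is Polish. The loss $\ell$ is Borel, satisfies $|\ell|\le B$, and is $\Lambda$-Lipschitz in $w$.
\end{assumption}

Set $S_{k+1}=W$ and, for $i=k,\dots,1$,
\begin{equation}\label{eq:S}
S_i=\{w\in S_{i+1}: f_i(w)\le f_i(w')\text{ for all }w'\in S_{i+1}\text{ with }w'_{<i}=w_{<i}\}.
\end{equation}
The feasible set is $S_2$ and the value is $\val=\inf_{S_2}f_1$, with $\inf\emptyset=+\infty$. The hyper-objective is $F(x_1)=\inf\{f_1(w):w\in S_2,\ w_{<2}=x_1\}$. For $k=3$ this is Eq.~\eqref{eq:tlo}. We write $d_H$ for the Hausdorff distance, set to $0$ if both sets are empty and to $1$ if exactly one is.

The method has three parts: an approximation of $S_2$, a protocol that supplies its input, and a rule that selects its one parameter.

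\subsection{Multi-Scale Approximation}

A \emph{$\delta$-table} is a grid $\Gamma=\{0,\frac1n,\dots,1\}^d$ with $1/n\le\delta$, together with functions $\hat f_i:\Gamma\to\R$ such that $|\hat f_i-f_i|\le\delta$ on $\Gamma$. For $T\subseteq\Gamma$ and a tolerance $e\ge0$, define
\[
\Relax_i(T,e)=\{w\in T:\hat f_i(w)\le\hat f_i(w')+e\text{ for all }w'\in T\text{ with }w'_{<i}=w_{<i}\}.
\]
The next statement is a grid version of the known bilevel result.

\begin{prop}\label{prop:bi}
Let $k=2$. For any $\delta$-tables, the minimum of $\hat f_1$ over $\Relax_2(\Gamma,\sqrt\delta)$ tends to $\val$ as $\delta\to0$. The proof is in Appendix~\ref{app:rate}.
\end{prop}

Applying this relaxation twice does not solve three levels, even with exact objectives and no grid. Take
\[
f_3=x_1x_3,\qquad f_2=-x_3,\qquad f_1=|x_3-\tfrac12|.
\]
The true response is $x_3=1$ at $x_1=0$ and $x_3=0$ elsewhere, so $\val=\frac12$. With tolerance $e\in(0,\frac12]$ at the third level, the second level chooses $x_3=\min\{1,e/x_1\}$. At $x_1=2e$ this gives $f_1=0$. The relaxed value is therefore $0$, whatever the tolerance at the second level.

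The spurious points lie where $x_1$ is comparable to $e$, so they move when $e$ changes. We will show that a point in dimension $d$ can be spurious at no more than $d$ well-separated scales. We therefore relax each level at $d+1$ scales and intersect the results.

Define the integers $L_{k+1}=1$, $J_i=L_{i+1}+3$ and $L_i=(d+1)J_i$, and put $L=L_2$. For $k=3$, $L=(d+1)(4d+7)$. Given $\varepsilon\in(0,1)$ and $\lambda\ge2$, the scales are
\[
\delta_0=\varepsilon,\qquad\delta_{r+1}=\delta_r^{\lambda}.
\]
For integers $p\ge0$ and $i=k,\dots,2$, let
\begin{equation}\label{eq:T}
T_{k+1}^p=\Gamma,\qquad R_i^p=\Relax_i\big(T_{i+1}^{p+2},\delta_{p+1}\big),\qquad T_i^p=\bigcap_{m=0}^{d}R_i^{p+mJ_i}.
\end{equation}
The \textbf{multi-scale approximation} of $S_2$ is $T_2^0$. It is computed in $\mathcal O(kL)$ passes over the grid.

\begin{definition}[Tame objectives]
The objectives are \emph{tame} if $f_1,\dots,f_k$ are definable in one polynomially bounded o-minimal expansion of the real field. Here \emph{o-minimal} means that every definable subset of $\R$ is a finite union of points and intervals. \emph{Polynomially bounded} means that every definable function $g:\R\to\R$ satisfies $|g(t)|\le t^a$ for some $a$ and all large $t$.
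\end{definition}

Globally subanalytic objectives are tame \citep{vdd86}. They include all finite compositions of semialgebraic maps and analytic maps restricted to compact boxes.

\begin{prop}\label{prop:ms}
For tame objectives there are $\lambda_0,\varepsilon_0,\beta>0$ such that, for all $\lambda\ge\lambda_0$, all $\varepsilon\le\varepsilon_0$ and every $\delta_L$-table,
\[
d_H(T_2^0,S_2)\le\varepsilon^{\beta}.
\]
The proof is in Appendix~\ref{app:ms}.
\end{prop}

\subsection{Asynchronous Federated Algorithm}

Let $\Gamma_s$ be the grid of mesh $2^{-s}$. Each worker sends reports $s=1,2,\dots$ at its own pace. For report $s$ it draws $8^s$ samples per level, evaluates its empirical risks on $\Gamma_s$, and rounds them to the nearest multiple of $2^{-s}$. The master keeps the latest report of each worker. The grids are nested, so reports of different ages can be averaged on the coarsest one. No bound on the delays is needed. Algorithm~\ref{alg} lists the steps.

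\begin{algorithm}[t]
\caption{Asynchronous Multi-Scale Learning}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} the master waits for two reports from every worker and sets $t=0$.
\REPEAT
\STATE the master receives the next report of any worker;
\STATE $s_t\leftarrow$ the smallest number of reports received from a worker;
\STATE $\hat f_i\leftarrow$ the average of the latest reports for level $i$, restricted to $\Gamma_{s_t}$;
\STATE $\hat S_t\leftarrow T(\hat\lambda)$, computed by Eq.~\eqref{eq:T} and Eq.~\eqref{eq:lep} with $s=s_t$;
\STATE output $\hat w_t\in\argmin_{\hat S_t}\hat f_1$ and $\hat v_t=\hat f_1(\hat w_t)$, or $\hat v_t=+\infty$ if $\hat S_t=\emptyset$;
\STATE $t\leftarrow t+1$;
\UNTIL{stopped.}
\end{algorithmic}
\end{algorithm}

\subsection{Refining the Multi-Scale Approximation}

The constants of Proposition~\ref{prop:ms} are unknown to the master. It selects $\lambda$ by the comparison rule of \citet{lepskii}. For $\lambda\in\{2,\dots,s\}$, let $T(\lambda)$ be the set $T_2^0$ built with $\varepsilon=\varepsilon_\lambda=2^{-s/\lambda^L}$, so that $\delta_L=2^{-s}$. Put $e_\lambda=\varepsilon_\lambda^{1/\lambda}$ and
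\begin{equation}\label{eq:lep}
\hat\lambda=\min\big\{\lambda: d_H(T(\lambda),T(\lambda'))\le2e_{\lambda'}\text{ for all }\lambda'\in\{\lambda,\dots,s\}\big\}.
\end{equation}
The minimum exists because $\lambda=s$ qualifies.

\begin{prop}\label{prop:lep}
For tame objectives there are $\kappa\in(0,1]$ and $s_0$ such that $d_H(T(\hat\lambda),S_2)\le3\cdot2^{-\kappa s}<1$ for all $s\ge s_0$ and every $2^{-s}$-table. The proof is in Appendix~\ref{app:rate}.
\end{prop}

\section{Discussion}

Spaces of distributions carry the weak topology. The definition of a method is made broad because it is used for impossibility results.

\begin{definition}[Method]\label{def:method}
A \emph{method} produces random outputs $(\hat v_t,\hat w_t)$, $t=0,1,\dots$, such that the probability that the $t$-th output lies in a given Borel set is a Borel function of the instance $P$. It \emph{converges} on $P$ if $\hat v_t\to\val$ in probability. A loss is \emph{$k$-level learnable} if, for each $N$, one method converges on every instance.
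\end{definition}

This includes every measurable learner that uses finitely many samples per output. It includes every algorithm that applies Borel rules to exact values, derivatives or global minima of the objectives. Since Borel functions are closed under pointwise limits, each output may itself be the limit of an inner loop, nested to any depth. No rate is required.

\begin{definition}[Protocol with strong workers]\label{def:prot}
Two workers and a master write finite binary messages on a shared transcript. Each has private randomness, and each worker knows its own distributions exactly. The output $\hat v_t$ is a function of the first $t$ messages. The probability of a finite transcript $\mu$ then factors as $a_\mu(P_{\cdot,1})\,b_\mu(P_{\cdot,2})$. We require only that each $b_\mu$ be universally measurable.
\end{definition}

Such workers may compute the exact value of any trilevel problem built from their own data and the transcript by Borel rules. Indeed, that value is universally measurable by Theorem~\ref{thm:hier}(a) and \citet[21.10]{kechris}.

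\begin{definition}[Absolute-type loss]\label{def:abs}
Let $d_1=\dots=d_k=1$ and $\xi=(a,b,m)\in[-1,1]^k\times[-2,2]\times\{3,4,\dots\}$. An \emph{absolute-type loss} is
\[
\ell(w;\xi)=c_m\,\varphi_m(\langle a,w\rangle-b),
\]
where $0<c_m\le1$ and $\varphi_m$ is even, convex and equal to $|t|$ for $|t|\ge2^{-m}$. We write $c=c_3$.
\end{definition}

All such losses are jointly convex in $w$. The main example is least-absolute-deviation regression, $\ell=|\langle a,w\rangle-b|$, for which $c=1$.

\begin{definition}[Smoothness class]\label{def:M}
Let $M_0=M_1=1$ and let $M_n/n!$ be a positive log-convex sequence. A loss is \emph{of class $M$} if it has a Borel extension to $U\times\Xi$, for some open $U\supseteq W$, that is $C^\infty$ in $w$ and satisfies
\[
|\partial_w^\alpha\ell(w;\xi)|\le C^{|\alpha|+1}M_{|\alpha|}\qquad\text{for all }\alpha,\ w\in U,\ \xi\in\Xi,
\]
with some constant $C$.
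\end{definition}

\begin{theorem}[Convergence Rate and Communication Complexity]\label{thm:rate}
Let the objectives be tame, take $\kappa,s_0$ from Proposition~\ref{prop:lep}, and let $s\ge s_0$. With probability at least
\[
1-2kN\sum_{s'\ge s}(2^{s'}+1)^d\exp\big(-2^{s'}/(8B^2)\big),
\]
every iteration of Algorithm~\ref{alg} with $s_t\ge s$ satisfies $d_H(\hat S_t,S_2)\le3\cdot2^{-\kappa s_t}$. At those iterations $\hat v_t=+\infty$ if $S_2=\emptyset$, and otherwise
\[
\max\{|\hat v_t-\val|,\ |f_1(\hat w_t)-\val|\}\le(3\Lambda+2)\,2^{-\kappa s_t}.
\]
Thus the algorithm converges almost surely if every worker reports infinitely often. Accuracy $\epsilon$ is reached once each worker has used $\mathcal O(\epsilon^{-3/\kappa})$ samples and sent $\mathcal O(\epsilon^{-d/\kappa}\log\frac1\epsilon)$ bits. The proof is in Appendix~\ref{app:rate}.
\end{theorem}

The same reports, combined with Proposition~\ref{prop:bi}, show that every loss is $2$-level learnable. For three levels, tameness cannot be dropped.

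\begin{theorem}[No Convergent Method]\label{thm:no}
Let $k=3$ and fix an absolute-type loss.
\begin{enumerate}
\item[(a)] For every method there is an instance, with the minimum attained at every level, such that
\[
\Pr\big(|\hat v_t-\val|\ge c/4\big)\ge\tfrac12\quad\text{for infinitely many }t.
\]
\item[(b)] The same holds for every protocol with strong workers.
\item[(c)] Replace $f_1$ by a certain fixed piecewise-linear function. For every method there is an instance whose hyper-objective has exactly one local minimizer $x^*$, which is global, such that the first coordinate $\hat x_t$ of $\hat w_t$ satisfies $\Pr(|\hat x_t-x^*|\ge\frac14)\ge\frac12$ for infinitely many $t$.
\end{enumerate}
The proof is in Appendix~\ref{app:no}.
\end{theorem}

The mechanism is as follows. The third level makes an option $y_n$ available to the second level exactly when the first variable lies outside an open set $U_n$. The second level accepts the option that the first level wants only if no $y_n$ is available. The value then records whether $\bigcap_nU_n$ is nonempty, and this is not a Borel property of the sequence $(U_n)$.

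The next theorem measures the difficulty exactly. Recall that $\bS^1_1$ is the class of analytic sets, $\bP^1_m$ consists of the complements of $\bS^1_m$ sets, and $\bS^1_{m+1}$ consists of the projections of $\bP^1_m$ sets. We let $\bS^1_0=\bP^1_0$ denote the Borel sets, and put $\Omega=\{0,1\}^{\N}$.

\begin{theorem}[Level Hierarchy]\label{thm:hier}\leavevmode
\begin{enumerate}
\item[(a)] For $k\ge2$ and $v\in\R$, the set $\{f\in C(W)^k:\val(f)<v\}$ is $\bS^1_{k-2}$.
\item[(b)] Let $k\ge3$, fix an absolute-type loss, and let $A\subseteq\Omega$ be any $\bS^1_{k-2}$ set. There are $v_0\in\R$ and instances $P^\omega$, $\omega\in\Omega$, continuous in total variation, with
\[
\val(P^\omega)=v_0\ \text{ if }\omega\in A,\qquad\val(P^\omega)\ge v_0+c/2\ \text{ if }\omega\notin A.
\]
All minima are attained, and only the data of level $k$ depend on $\omega$.
\item[(c)] For such $k$ and such a loss, no Borel maps $\Phi_0,\Phi_1,\dots$ from $k$-level instances to $(k-1)$-level problems, with continuous objectives on boxes of any dimensions, satisfy $\val(\Phi_t(P))\to\val(P)$ for all $P$.
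\end{enumerate}
The proof is in Appendix~\ref{app:hier}.
\end{theorem}

These theorems do not contradict \citet{jiao}, whose guarantee is for a surrogate. Part (c) shows that the step from three levels to a bilevel surrogate of this kind cannot be made asymptotically exact on all instances.

\begin{theorem}[Exact Threshold]\label{thm:dich}
Let $k\ge3$ and let $M$ be as in Definition~\ref{def:M}. The following are equivalent.
\begin{enumerate}
\item[(i)] Every loss of class $M$ is $k$-level learnable.
\item[(ii)] Every loss of class $M$ that is jointly convex in $w$ is $k$-level learnable.
\item[(iii)] $\sum_{n\ge0}M_n/M_{n+1}=\infty$.
\end{enumerate}
Under (iii), Theorem~\ref{thm:rate} applies to every instance. The proof is in Appendix~\ref{app:dich}.
\end{theorem}

Condition (iii) is the Denjoy--Carleman condition for quasianalyticity. It holds for the analytic class $M_n=n!$ and fails for every Gevrey class $M_n=(n!)^{1+\gamma}$, $\gamma>0$. For $M_n=n!\prod_{j=2}^n(\ln(j+1))^\gamma$ with $\gamma\ge0$, it holds exactly when $\gamma\le1$.

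\section{Applications}

\subsection{Finite Data Sets}
Consider robust hyperparameter optimization or domain adaptation, the two tasks of \citet{jiao}, on finite data sets and with variables in boxes. Lipschitz objectives built from linear layers, ReLU, max-pooling, softmax and squared or cross-entropy losses are globally subanalytic. Theorem~\ref{thm:rate} therefore applies, however many minimizers the lower levels have.

\subsection{Population Risks}
Under general distributions the choice of loss matters. A loss that is jointly analytic near $W\times\Xi$, with $\Xi$ a compact subset of Euclidean space, is of class $M_n=n!$. Hence tanh and softplus networks with squared or cross-entropy losses are $k$-level learnable for every $k$.

The hinge loss $\max\{0,\langle a,w\rangle-b\}$ is not $3$-level learnable. Under a distribution symmetrized by $(a,b)\mapsto(-a,-b)$, its risk is half the absolute risk, so Theorem~\ref{thm:no} applies. Each empirical problem for this loss is semialgebraic and can be solved exactly. Nevertheless, no regularization or post-processing of those solutions converges for all distributions.

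\section{Conclusion}

Convergence to the true optimal value is always possible with two levels. With three or more, it is possible throughout a smoothness class exactly when the class is quasianalytic, and a single asynchronous algorithm then has a polynomial rate. The impossibility results are worst-case statements under the optimistic convention, and they use ties at the last level. The algorithm is exponential in the dimension, and its exponent $\kappa$ depends on the instance and may be very small. It remains open whether the multi-scale intersection can be combined with cutting planes to give a practical method on structured problems.

\appendix

\section{Proof of Proposition~\ref{prop:ms}}\label{app:ms}

We use three standard facts \citep[Chapters 1, 3 and 4]{vdd98}.
\begin{itemize}
\item A set given by a first-order formula in definable sets is definable. In particular, every $S_i$ is definable.
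\item The domain of a definable function splits into finitely many locally closed definable cells, on each of which the function is continuous.
\item A nonempty definable set $E$ satisfies $\dim(\cl E\setminus E)<\dim E$.
\end{itemize}
Polynomial boundedness enters through the following statement.
\begin{quote}
(P) If $\theta:(0,1]\to(0,\infty)$ is definable, then $\theta(t)\ge t^a$ for some $a>0$ and all small $t$. Hence $\theta(\delta_r)>\delta_{r+1}$ for all $r$, once $\lambda$ is large and $\varepsilon$ is small.
\end{quote}
We apply (P) to finitely many functions that depend only on $f_1,\dots,f_k$. This determines $\lambda_0$ and $\varepsilon_0$. If such a function is a minimum over an empty set, its value is taken to be $1$. A first application gives
\begin{equation}\label{eq:sep}
4(\Lambda+1)\,\delta_{r+1}<\delta_r\qquad\text{for all }r.
\end{equation}

\begin{lemma}\label{lem:exh}
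Every definable $E\subseteq W$ has a definable function $\psi_E:E\to(0,1]$ such that $\cl\{\psi_E\ge t\}\subseteq E$ for all $t>0$.
\end{lemma}
\begin{proof}
Split $E$ into cells. On a cell $D$ put $\psi_E(w)=\min\{1,\dist(w,\cl D\setminus D)\}$, where the distance to $\emptyset$ is $+\infty$. This is positive because $\cl D\setminus D$ is closed. A limit of points of $D$ with $\psi_E\ge t$ lies in $\cl D$ and avoids $\cl D\setminus D$, so it lies in $D$.
\end{proof}

\begin{lemma}\label{lem:strat}
For definable $\rho:W\to(0,1]$ there are closed sets $W=Z_0\supseteq\dots\supseteq Z_{d+1}=\emptyset$ and a positive definable function $\theta$ such that $\rho(w)\ge\theta(t)$ whenever $w\in Z_j$ and $\dist(w,Z_{j+1})\ge t$.
\end{lemma}
\begin{proof}
Split $Z_j$ into cells on which $\rho$ is continuous. Let $Z_{j+1}$ be the closure of the union of the sets $\cl D\setminus D$ over these cells. The dimension drops at each step, so $Z_{d+1}=\emptyset$. A point of $Z_j\setminus Z_{j+1}$ lies in the closure of only one cell, so $\rho|_{Z_j}$ is continuous there. Hence $\rho$ has a positive minimum on the compact set $\{w\in Z_j:\dist(w,Z_{j+1})\ge t\}$. Let $\theta(t)$ be the least of these minima over $j$.
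\end{proof}

\paragraph{The induction.} For $i=k+1,\dots,2$ we construct a definable $\rho_i:W\to(0,1]$, depending only on the objectives. The sets $K_i(t)=\{w\in S_i:\rho_i(w)\ge t\}$ will satisfy $\cl K_i(t)\subseteq S_i$, and the following will hold whenever $p+L_i\le L$.
\begin{itemize}
\item[(I$_i$)] Every $w\in\Gamma$ within $\delta_{p+L_i}$ of a point of $K_i(\delta_p)$ belongs to $T_i^p$.
\item[(II$_i$)] Every $w\in T_i^p$ is within $\delta_{r+1}$ of a point of $K_i(\delta_r)$, for some $r$ with $p\le r<p+L_i$.
\end{itemize}
For $i=k+1$, take $\rho_{k+1}=1$. Given $\rho_{i+1}$, define
\[
\rho_i(u)=\begin{cases}
\psi_{W\setminus S_{i+1}}(u), & u\notin S_{i+1},\\[1mm]
\frac12\sup\big\{\min\{\rho_{i+1}(v),f_i(u)-f_i(v)\}:v\in S_{i+1},\ v_{<i}=u_{<i}\big\}, & u\in S_{i+1}\setminus S_i,\\[1mm]
\min\{\rho_{i+1}(u),\psi_{S_i}(u)\}, & u\in S_i.
\end{cases}
\]
The second line is positive by Eq.~\eqref{eq:S}. The third gives $\cl K_i(t)\subseteq S_i$.

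\begin{lemma}\label{lem:one}
Assume (I$_{i+1}$) and (II$_{i+1}$), and let $q=p+J_i-1\le L$. If $w\in\Gamma$, $u\in W$, $\rho_i(u)\ge\delta_p$ and $\|w-u\|\le\delta_q$, then $w\in R_i^p$ if and only if $u\in S_i$.
\end{lemma}
\begin{proof}
Put $T=T_{i+1}^{p+2}$ and note that $q=(p+2)+L_{i+1}$. By Eq.~\eqref{eq:sep},
\begin{equation}\label{eq:err}
|\hat f_i(w')-f_i(v)|<\delta_{p+1}/4\qquad\text{if }w'\in\Gamma,\ v\in W,\ \|w'-v\|\le\delta_{p+2}.
\end{equation}

\emph{Case 1: $u\notin S_{i+1}$.} The compact sets $\cl\{\psi_{W\setminus S_{i+1}}\ge t\}$ and $\cl K_{i+1}(t)$ are disjoint. Their distance $\theta_1(t)$ is positive and definable. Suppose $w\in T$. By (II$_{i+1}$), $w$ is within $\delta_{r+1}$ of some $v\in K_{i+1}(\delta_r)$, with $p+2\le r<q$. Then $\theta_1(\delta_r)\le\|u-v\|\le2\delta_{r+1}$, contrary to (P) for $\theta_1/2$. So $w\notin T$, and hence $w\notin R_i^p$.

\emph{Case 2: $u\in S_{i+1}\setminus S_i$.} There is $v\in K_{i+1}(\delta_p)$ with $v_{<i}=u_{<i}$ and $f_i(v)\le f_i(u)-\delta_p$. Let $w'\in\Gamma$ have $w'_{<i}=w_{<i}$, and obtain its other coordinates by rounding those of $v$. Then $\|w'-v\|\le\delta_q$, so $w'\in T$ by (I$_{i+1}$). Eq.~\eqref{eq:err} gives
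\[
\hat f_i(w)-\hat f_i(w')>\delta_p-\delta_{p+1}/2>\delta_{p+1}.
\]
Hence $w\notin R_i^p$.

\emph{Case 3: $u\in S_i$.} Here $w\in T$ by (I$_{i+1}$). Consider the compact set
\[
Q(t)=\{(a,b)\in\cl K_i(t)\times\cl K_{i+1}(t):f_i(b)\le f_i(a)-t\}.
\]
On it $a\in S_i$ and $b\in S_{i+1}$, so $a_{<i}\ne b_{<i}$ by Eq.~\eqref{eq:S}. Therefore $\theta_2(t)=\min_{Q(t)}\|a_{<i}-b_{<i}\|$ is positive and definable.

Suppose $w\notin R_i^p$. Then some $w'\in T$ has $w'_{<i}=w_{<i}$ and $\hat f_i(w')<\hat f_i(w)-\delta_{p+1}$. By (II$_{i+1}$), $w'$ is within $\delta_{r+1}$ of some $v\in K_{i+1}(\delta_r)$, with $p+2\le r<q$. Eq.~\eqref{eq:err} gives
\[
f_i(v)<f_i(u)-\delta_{p+1}/2\le f_i(u)-\delta_r,
\]
so $(u,v)\in Q(\delta_r)$. But $\|u_{<i}-v_{<i}\|\le\delta_q+\delta_{r+1}\le2\delta_{r+1}$, contrary to (P) for $\theta_2/2$.
\end{proof}

Now let $p+L_i\le L$. For $m=0,\dots,d$ put $p_m=p+mJ_i$ and $q_m=p_m+J_i-1$. Statement (I$_i$) follows by applying Lemma~\ref{lem:one} at each $p_m$, because $\delta_p\ge\delta_{p_m}$ and $\delta_{p+L_i}\le\delta_{q_m}$.

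For (II$_i$), let $w\in T_i^p$ and apply Lemma~\ref{lem:strat} to $\rho_i$. Let $j\in\{0,\dots,d\}$ be the largest index with $\dist(w,Z_j)\le\delta_{q_{d-j}}$; the index $0$ qualifies. Put $m=d-j$ and let $u\in Z_j$ be nearest to $w$. We claim that $\rho_i(u)\ge\delta_{p_m}$.
\begin{itemize}
\item If $m=0$, then $Z_{j+1}=\emptyset$. So $\rho_i(u)\ge\theta(1)\ge\varepsilon\ge\delta_{p_0}$ for small $\varepsilon$.
\item If $m\ge1$, maximality gives $\dist(w,Z_{j+1})>\delta_{q_{m-1}}=\delta_{p_m-1}$. Hence $\dist(u,Z_{j+1})\ge\delta_{p_m-1}/2$, and (P) gives $\rho_i(u)\ge\theta(\delta_{p_m-1}/2)>\delta_{p_m}$.
\end{itemize}
Since $w\in R_i^{p_m}$ and $\|w-u\|\le\delta_{q_m}$, Lemma~\ref{lem:one} gives $u\in S_i$. Thus (II$_i$) holds with $r=p_m$, and the induction is complete.

\paragraph{The Hausdorff bound.} By (II$_2$), every point of $T_2^0$ is within $\delta_1\le\varepsilon$ of $S_2$. In particular $T_2^0=\emptyset$ if $S_2=\emptyset$.

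Suppose $S_2\ne\emptyset$, and let $\eta\in(0,1]$. A finite $\eta$-net of $S_2$ lies in $K_2(t)$ for small $t$. Hence
\[
\theta_3(\eta)=\tfrac12\sup\{t\in(0,1]:\text{every point of $S_2$ is within $\eta$ of a point of }K_2(t)\}
\]
is positive and definable. By (P), $\theta_3(\varepsilon^{1/a})\ge\varepsilon$ for some $a\ge1$ and all small $\varepsilon$. So every point of $S_2$ is within $\varepsilon^{1/a}$ of a point of $K_2(\varepsilon)$, whose rounding lies in $T_2^0$ by (I$_2$). Thus $d_H(T_2^0,S_2)\le2\varepsilon^{1/a}\le\varepsilon^{1/(2a)}$ for small $\varepsilon$. \qed

\section{Proofs of Propositions~\ref{prop:bi} and~\ref{prop:lep} and Theorem~\ref{thm:rate}}\label{app:rate}

\paragraph{Proposition~\ref{prop:bi}.} Let $w$ be the rounding of $u\in S_2$. Every $w'\in\Gamma$ with $w'_{<2}=w_{<2}$ satisfies $f_2(w')\ge f_2(u)-\Lambda\delta\ge f_2(w)-2\Lambda\delta$. So $w\in\Relax_2(\Gamma,\sqrt\delta)$ once $(2\Lambda+2)\delta\le\sqrt\delta$, and the upper limit of the relaxed values is at most $\val$. Conversely, a point of the relaxed set is optimal for $f_2$ up to $\sqrt\delta+(\Lambda+2)\delta$. Every limit of such points as $\delta\to0$ lies in $S_2$. By compactness, the lower limit is at least $\val$. \qed

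\paragraph{Proposition~\ref{prop:lep}.} Fix an integer $\lambda_1\ge\max\{2,\lambda_0,1/\beta\}$ with $\varepsilon_0^{1/\lambda_1}\ge\frac12$. Let $s\ge\lambda_1$ be so large that $\varepsilon_{\lambda_1}\le\varepsilon_0$ and $3e_{\lambda_1}<1$. Proposition~\ref{prop:ms} gives $d_H(T(\lambda),S_2)\le e_\lambda$ for all $\lambda\ge\lambda_1$ with $\varepsilon_\lambda\le\varepsilon_0$.

Let $\lambda_1\le\lambda'\le s$. If $\varepsilon_{\lambda'}\le\varepsilon_0$, then $d_H(T(\lambda_1),T(\lambda'))\le e_{\lambda_1}+e_{\lambda'}\le2e_{\lambda'}$. Otherwise $2e_{\lambda'}\ge1$, and the same bound is trivial. So $\hat\lambda\le\lambda_1$. Taking $\lambda'=\lambda_1$ in Eq.~\eqref{eq:lep} gives $d_H(T(\hat\lambda),S_2)\le3e_{\lambda_1}$. This is the claim with $\kappa=\lambda_1^{-L-1}$. \qed

\paragraph{Theorem~\ref{thm:rate}.} By Hoeffding's inequality, an entry of report $s'$ has sampling error above $2^{-s'-1}$ with probability at most $2\exp(-2^{s'}/(8B^2))$. Rounding adds at most $2^{-s'-1}$. By a union bound, with the stated probability every report of index $s'\ge s$ is accurate to $2^{-s'}$. The master then holds a $2^{-s_t}$-table whenever $s_t\ge s$, for any order of arrivals. Proposition~\ref{prop:lep} bounds $d_H(\hat S_t,S_2)$, and forces $\hat S_t=\emptyset$ exactly when $S_2=\emptyset$.

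If $S_2\ne\emptyset$, then $|\min_{\hat S_t}f_1-\val|\le\Lambda\,d_H(\hat S_t,S_2)$. Both $\hat v_t$ and $f_1(\hat w_t)$ are within $2\cdot2^{-s_t}$ of this minimum. The failure probability tends to $0$ as $s\to\infty$, which gives almost sure convergence. The first $s$ reports use $\mathcal O(8^s)$ samples and $\mathcal O(s2^{ds})$ bits, and $s=\kappa^{-1}\log_2(1/\epsilon)+\mathcal O(1)$ suffices. \qed

\section{Proof of Theorem~\ref{thm:hier}}\label{app:hier}

We use these facts from \citet{kechris}.
\begin{itemize}
\item[(D1)] Every uncountable Polish space contains an analytic set that is not Borel (14.2). Every analytic subset of a Polish space $X$ is the projection of a $G_\delta$ subset of $X\times\Omega$ (14.3).
\item[(D2)] The classes $\bS^1_m$ and $\bP^1_m$ are closed under countable unions, countable intersections and Borel preimages. The projections that define them can be taken along $\Omega$. On $\Omega$, the classes $\bS^1_m$ increase strictly with $m$ (Section 37.A).
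\item[(D3)] Every Borel set is a continuous injective image of a closed subset of $\N^\N$ (13.7).
\item[(D4)] Every Borel set belongs to a class $\bS^0_\alpha$ with $\alpha$ countable. Each such class is closed under continuous preimages and omits some Borel subset of $\Omega$ (22.1 and 22.4).
\end{itemize}

\subsection*{Part (a)}
Let $\mathcal S_i=\{(f,w)\in C(W)^k\times W:w\in S_i(f)\}$. The set $\mathcal S_k$ is closed. We obtain $\mathcal S_i$ from $\mathcal S_{i+1}$ by removing the projection, along $w'$, of
\[
\{(f,w,w'):(f,w')\in\mathcal S_{i+1},\ w'_{<i}=w_{<i},\ f_i(w')<f_i(w)\}.
\]
For $i=k-1$ this set is $F_\sigma$. So is its projection, because $W$ is compact, and hence $\mathcal S_{k-1}$ is Borel. In general, if $\mathcal S_{i+1}$ is $\bP^1_m$ then $\mathcal S_i$ is $\bP^1_{m+1}$. Thus $\mathcal S_2$ is $\bP^1_{k-3}$ for $k\ge3$. The set $\{\val<v\}$ is the projection of $\{(f,w)\in\mathcal S_2:f_1(w)<v\}$. It is $\bS^1_{k-2}$ for $k\ge3$, and $F_\sigma$ for $k=2$.

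\subsection*{Part (b)}
All workers receive the same distributions. Write $w=(x,y,z)$ with $x\in X=[0,1]^{k-2}$. Let
\[
y_n=2^{-n-1}\quad(n\ge1),\qquad Y=\{0,1\}\cup\{y_n:n\ge1\}.
\]

\paragraph{Level $k$.} A \emph{slab} is a set $D\times\{x\in X:|\langle a,x\rangle-b|<R\}$, where $D\subseteq\Omega$ is clopen, $a\ge0$, $\sum_ia_i\le1$, $b\in[0,1]$ and $R\in(0,1]$. Its \emph{core} is the same set with $R/4$ in place of $R$. A set $U\subseteq\Omega\times X$ is \emph{admissible} if it is a countable union of slabs whose cores also cover it.

Finite unions of admissible sets are admissible. For $a$ as above and open $V\subseteq\Omega\times\R$, the set $\{(\omega,x):(\omega,\langle a,x\rangle)\in V\}$ is admissible. To see this, take all slabs with rational $b,R$ and $D\times(b-R,b+R)\subseteq V$. In particular, for $k=3$ every open subset of $\Omega\times X$ is admissible.

\begin{lemma}\label{lem:gadget}
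Let $U_1,U_2,\dots$ be admissible. There are discrete distributions $P_k^\omega$, continuous in $\omega$ in total variation, whose risks have the following property. The map $z\mapsto f_k(x,y,z)$ is constant if $y\in\{0,1\}$, or if $y=y_n$ and $(\omega,x)\notin U_n$. It is strictly increasing in all other cases.
\end{lemma}
\begin{proof}
Let $g(x,y)$ be affine and let $r\in(0,1]$. Choose $m\ge3$ with $2^{-m}\le r/4$, and put $h(z)=r(2+z)/4\in[r/2,3r/4]$. The \emph{pair} $(g,r)$ is the uniform distribution on two data points whose risk is
\[
\tfrac{c_m}2\big[\varphi_m(g+h(z))+\varphi_m(g-h(z))\big].
\]
The bracket is even and convex in $h$, so the risk is nondecreasing in $z$. Where $|g|\ge r$, both arguments have the same sign and size at least $r/4$, so the risk is the constant $c_m|g|$. Where $|g|\le r/4$, they have opposite signs and size at least $r/4$, so the risk is $c_mh(z)$ and is strictly increasing.

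We use two countable families of pairs. All their data points lie in the range of Definition~\ref{def:abs}.
\begin{enumerate}
\item For rational $b\in[0,1]$ and $r\in(0,1]$ with $(b-r,b+r)\cap Y=\emptyset$, take the pair $(y-b,r)$. It is always active. These risks are constant in $z$ when $y\in Y$. Since $Y$ is closed, one of them is strictly increasing when $y\notin Y$.
\item For each $n$ and each slab $(D,a,b,R)$ of $U_n$, put $\eta=y_n/4$ and take the pair
\[
\big(y-y_n+\eta(\langle a,x\rangle-b),\ \eta R\big).
\]
It is active when $\omega\in D$. If $y\in Y\setminus\{y_n\}$, then $|y-y_n|\ge2\eta$, so $|g|\ge\eta\ge\eta R$ and the risk is constant in $z$. If $y=y_n$ and the pair is active, the risk is constant when $(\omega,x)$ is outside the slab, and strictly increasing when $(\omega,x)$ is in its core.
\end{enumerate}
Enumerate the pairs. Give the $j$-th pair weight $2^{-j}$ if it is active. Otherwise give that weight to the point $(0,0,3)$, whose loss is constant. The resulting mixture has the stated property. Each $D$ is clopen and the weights are summable, so the mixture is continuous in total variation.
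\end{proof}

\paragraph{Level $k-1$.} Use the two data points with risk
\[
f_{k-1}=\tfrac c2\big[\varphi_3(y-\tfrac12)+\varphi_3(z-2)\big]=\tfrac c2\big[\varphi_3(y-\tfrac12)+2-z\big].
\]
Fix $x$, and call $y$ \emph{available} if $f_k(x,y,\cdot)$ is constant. If $y$ is not available, level $k$ forces $z=0$. The bracket is then at least $2$, since $\varphi_3(t)\ge|t|$ by convexity. If $y$ is available, the best choice is $z=1$, and the bracket is $1+|y-\frac12|\le\frac32$. So this level picks the available $y$ nearest to $\frac12$. With $G=\bigcap_nU_n$, the fiber of $S_{k-1}$ over $x$ is
\begin{equation}\label{eq:fiber}
\begin{cases}
\{(y,z)=(0,1),\ (y,z)=(1,1)\}, & (\omega,x)\in G,\\
\{(y,z)=(y_n,1)\}\text{ for the least $n$ with }(\omega,x)\notin U_n, & (\omega,x)\notin G.
\end{cases}
\end{equation}

\paragraph{Levels $k-2,\dots,1$.} Call such a level $i$ \emph{existential} if $k-i$ is even, and \emph{universal} otherwise. Let $\mathsf Q_i$ be the corresponding quantifier.

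An existential level has one data point, with risk $c\,\varphi_3(y-2)=c(2-y)$. For each prefix $x_{<i}$ it keeps the points of $S_{i+1}$ with the largest $y$. They exist because every nonempty subset of $Y$ has a maximum. So $y$ is constant on each fiber of $S_i$. It equals $1$ exactly when the fiber of $S_{i+1}$ over $(x_{<i},x_i)$ contains a point with $y=1$ for some $x_i$.

A universal level has risk $\frac c2[\varphi_3(y+\frac12)+\varphi_3(y-\frac12)]$. This equals $c/2$ on $Y\setminus\{1\}$ and $c$ at $y=1$. The level keeps all points with $y\ne1$ if there are any, and all points otherwise. Level $i+1$ is existential, so $y$ is constant on the fibers of $S_{i+1}$. Hence $y=1$ survives exactly when it occurs for every $x_i$.

By induction all minima are attained, and the points of $S_1$ have $y=1$ exactly when
\begin{equation}\label{eq:quant}
\mathsf Q_1x_1\in[0,1]\ \cdots\ \mathsf Q_{k-2}x_{k-2}\in[0,1]:\quad(\omega,x)\in G.
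\end{equation}
For odd $k$, $\val=c$ if Eq.~\eqref{eq:quant} holds, and $\val\ge7c/4$ otherwise. For even $k$, $\val=c$ if it holds, and $\val=c/2$ otherwise. It remains to choose the $U_n$ so that Eq.~\eqref{eq:quant} defines the set $A'$, where $A'=A$ for odd $k$ and $A'=\Omega\setminus A$ for even $k$.

\paragraph{Encoding $A'$.} Let $\mathcal C=\{\sum_{j\ge1}b_j2^{-kj}:b_j\in\{0,1\}\}$, a homeomorphic copy of $\Omega$. By (D1) and (D2), there is a $G_\delta$ set $H\subseteq\Omega\times\mathcal C^{k-2}$ with
\[
A'=\{\omega:\mathsf Q_1x_1\in\mathcal C\ \cdots\ \mathsf Q_{k-2}x_{k-2}\in\mathcal C:\ (\omega,x)\in H\}.
\]
The map $\pi(x)=\sum_i2^{-i}x_i$ interleaves binary digits, so it embeds the compact set $\mathcal C^{k-2}$ in $\R$. Hence there are open sets $V_n\subseteq\Omega\times\R$ such that, for $x\in\mathcal C^{k-2}$, we have $(\omega,x)\in H$ exactly when $(\omega,\pi(x))\in V_n$ for all $n$. Let $U_1,U_2,\dots$ list the following admissible sets:
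\begin{itemize}
\item for each $n$, the set where $(\omega,\pi(x))\in V_n$, or $x_j\notin\mathcal C$ for some universal $j$;
\item for each $n$ and each existential $i$, the set where $\dist(x_i,\mathcal C)<1/n$, or $x_j\notin\mathcal C$ for some universal $j<i$.
\end{itemize}
On $\Omega\times\mathcal C^{k-2}$ the sets $G$ and $H$ agree. Elsewhere, $(\omega,x)\in G$ exactly when the first coordinate of $x$ outside $\mathcal C$ is universal. In other words, the first quantifier to leave $\mathcal C$ loses. So all quantifiers in Eq.~\eqref{eq:quant} may be restricted to $\mathcal C$, and Eq.~\eqref{eq:quant} defines $A'$.

\subsection*{Part (c)}
Choose $A$ in $\bS^1_{k-2}$ but not in $\bS^1_{k-3}$, and take $P^\omega$ from (b). If the maps $\Phi_t$ existed, then
\[
A=\{\omega:\val(\Phi_t(P^\omega))<v_0+c/4\text{ for all large }t\}.
\]
There are countably many choices of dimensions, so (a) and (D2) would place this set in $\bS^1_{k-3}$. \qed

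\section{Proof of Theorem~\ref{thm:no}}\label{app:no}

\paragraph{Part (a).} The argument works for every $k\ge3$. Take an analytic set $A\subseteq\Omega$ that is not Borel, and take $P^\omega$ from Theorem~\ref{thm:hier}(b). The functions $q_t(\omega)=\Pr_{P^\omega}(\hat v_t<v_0+c/4)$ are Borel. Suppose that for every $\omega$ we had $\Pr(|\hat v_t-\val|\ge c/4)<\frac12$ for all large $t$. Then
\begin{equation}\label{eq:borel}
A=\{\omega:q_t(\omega)>\tfrac12\text{ for all large }t\},
\end{equation}
so $A$ would be Borel.

\paragraph{Part (b).} Both workers hold the first- and second-level data of Appendix~\ref{app:hier}, so $v_0=c$. Fix a homeomorphism $\mathcal C\to\Omega\times\Omega$, and let $\sigma:\mathcal C\to\Omega$ be its first component.

For worker 2, take $U_n=\emptyset$ for odd $n$. For even $n$, take open sets whose intersection is the closed set $\{(\omega,x):x\in\mathcal C,\ \sigma(x)=\omega\}$. Lemma~\ref{lem:gadget} gives this worker's third-level distribution as a continuous function of $\omega$. The factors $b_\mu$ of Definition~\ref{def:prot} thus become countably many functions of $\omega$, each measurable for the completed coin-tossing measure. By Lusin's theorem, they are all continuous on some compact set $K\subseteq\Omega$ of positive measure.

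The set $K$ is uncountable. By (D1) it contains an analytic set $A$ that is not Borel, and $A=\sigma(H)$ for a $G_\delta$ set $H\subseteq\mathcal C$. For worker 1, take $U_n=\emptyset$ for even $n$. For odd $n$, take sets $\Omega\times O_n$, with $O_n$ open and with intersection $\Omega\times H$. Give this worker the distribution that Lemma~\ref{lem:gadget} provides at one fixed parameter.

The average of the two risks is constant in $z$ where both are constant, and strictly increasing elsewhere. So Eq.~\eqref{eq:fiber} holds with $G=\{(\omega,x):x\in H,\ \sigma(x)=\omega\}$. Hence $\val=c$ for $\omega\in A$, and $\val\ge7c/4$ otherwise. The probability $q_t(\omega)$ is a countable sum of terms $a_\mu b_\mu(\omega)$ with constant $a_\mu$, so it is Borel on $K$. If the protocol had error probability below $\frac12$ for all large $t$ at every $\omega\in K$, then Eq.~\eqref{eq:borel}, restricted to $K$, would make $A$ Borel.

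\paragraph{Part (c).} Let $f_1=x+\chi(y)$, where $\chi$ is piecewise linear, vanishes on $[0,\frac18]$, and has $\chi(\frac14)=2$ and $\chi(1)=-2$. Given a method, the set
\[
\mathcal D=\{P:\Pr\nolimits_P(\hat x_t<\tfrac12)>\tfrac12\text{ for all large }t\}
\]
is Borel, so it belongs to some $\bS^0_\alpha$. By (D4), choose a Borel set $E\subseteq\Omega$ that is not $\bS^0_\alpha$.

Identify $\N^\N$ with the irrationals of $(0,\frac14)$. By (D3), there is a continuous bijection $g$ from a relatively closed set of these irrationals onto $E$. The set $\{(g(x),x)\}$ is closed in a $G_\delta$ subset of $\Omega\times[0,1]$, so it is $G_\delta$. Do the same for $\Omega\setminus E$ with the irrationals of $(\frac34,1)$, and let $G$ be the union of the two sets. Each section of $G$ is a single point $x^*(\omega)$. It lies in $(0,\frac14)$ for $\omega\in E$, and in $(\frac34,1)$ otherwise.

Apply Lemma~\ref{lem:gadget} with $U_1=\{x>0\}$ and with open sets $U_2,U_3,\dots$ whose intersection is $G$. Keep the second level of Appendix~\ref{app:hier}. By Eq.~\eqref{eq:fiber},
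\[
F(0)=2,\qquad F(x^*)=x^*-2,\qquad F(x)=x\ \text{ for all other }x.
\]
So $x^*$ is the only local minimizer of $F$, and it is global. Suppose that for every $\omega$ we had $\Pr(|\hat x_t-x^*|\ge\frac14)<\frac12$ for all large $t$. Then $E$ would be the preimage of $\mathcal D$ under the continuous map $\omega\mapsto P^\omega$, and so would be $\bS^0_\alpha$. \qed

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

Definition~\ref{def:M} implies that $M$ is nondecreasing and log-convex. Clearly (i) implies (ii).

\paragraph{(iii) implies (i).} We use the main theorem of \citet{rsw}. Suppose that $1\le M_0\le M_1\le\cdots$, that $M_n/n!$ is log-convex, and that $\sum_nM_n/M_{n+1}=\infty$. Consider all functions on compact boxes that extend smoothly to a neighborhood with bounds $|\partial^\alpha g|\le C^{|\alpha|+1}M_{|\alpha|}$. Then these functions are definable in one polynomially bounded o-minimal structure.

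The bounds in Definition~\ref{def:M} are uniform in $\xi$. We may therefore differentiate under the expectation, and every $f_i$ satisfies the same bounds. So the objectives of every instance are tame. With a fixed cyclic order of reports, Algorithm~\ref{alg} is a method, and it converges by Theorem~\ref{thm:rate}.

\paragraph{(ii) implies (iii).} Suppose $\sum_nM_n/M_{n+1}<\infty$. We construct an absolute-type loss of class $M$.

Let $a_0\ge a_1\ge\cdots>0$ be summable. The convolution of the uniform densities on $[-a_n/2,a_n/2]$ is an even $C^\infty$ density $u$, supported in an interval of length $\sum_na_n$, with $|u^{(n)}|\le2^n/(a_0\cdots a_n)$ \citep[Theorem 1.3.5]{hormander}.

Take $a_0=\eta$ and $a_n=\min\{\eta,M_{n-1}/M_n\}$. This sequence is nonincreasing by log-convexity, and its sum tends to $0$ as $\eta\to0$. Given $m\ge3$, choose $\eta$ so that the sum is at most $2^{-m}$, and call the density $u_m$. Since $a_n=M_{n-1}/M_n$ for all large $n$, there is $C'_m$ with $|u_m^{(n)}|\le C'_m2^nM_n$ for all $n$.

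Let $\varphi_m=|\cdot|*u_m$. It is even and convex, equals $|t|$ for $|t|\ge2^{-m}$, and has $\varphi_m''=2u_m$. Hence there is $C_m\ge1$ with $|\varphi_m^{(n)}(t)|\le C_m2^nM_n$ for all $n\ge0$ and $|t|\le2k+2$. Put $c_m=1/C_m$. The loss of Definition~\ref{def:abs} then satisfies
\[
|\partial_w^\alpha\ell(w;\xi)|\le2^{|\alpha|}M_{|\alpha|}\qquad\text{for all }w\in(-1,2)^k\text{ and all }\xi.
\]
It is jointly convex and of class $M$. By part (a) of Appendix~\ref{app:no}, it is not $k$-level learnable. \qed

\end{document}
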